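\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\vh}{\widehat{\bm v}}
\newcommand{\db}{\overline{\delta}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{How Many Nonzero Weights Does Distribution-aware\\ $\ell_1$ Analysis Minimization Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work concerns the exact recovery of a random analysis-sparse vector in $\R^n$ from Gaussian measurements by weighted $\ell_1$ analysis minimization. The analysis operator may have arbitrarily many rows, and we ask how many of them must receive a nonzero weight. Suppose that, under given weights, every signal has statistical dimension at most $m$ and effective sparsity at least $k>0$, where $m\ge\max\{1,k\}$. The effective sparsity is a normalized squared $\ell_1/\ell_2$ ratio, which is at least one when the weighted frame is tight. We prove that, for $0<\epsilon\le1$, some $O(nm/(\epsilon k))$ reweighted rows have expected statistical dimension at most $(1+\epsilon)(\db^{1/2}+2)^2$, where $\db$ is the original value. We then show that the order $nm/k$ cannot be improved. For all positive integers $k\le m\le n$ with $m/k$ above an absolute constant, we construct a unit-norm tight frame and a distribution that meet the assumptions with constant weights, while every choice of at most $cnm/k$ nonzero weights has expected statistical dimension at least $0.99n$. For tight weighted frames, the worst-case number of rows that must be kept is therefore of order $n^2$, although $O(n)$ rows are known to approximate the objective function to any fixed accuracy.
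\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} the analysis model of compressed sensing \cite{candes,nam}, a signal $\bm x\in\R^n$ is described by its inner products with the rows of an operator $\bm\Omega=[\bm\omega_1,\dots,\bm\omega_p]^T$. Given Gaussian measurements $\bm{Ax}$, one tries to recover $\bm x$ by solving
\begin{align}\label{eq.prog}
\mathsf P_{\bm\Omega,\bm v}:\quad\min_{\bm z\in\R^n}\ f_{\bm v}(\bm z):=\sum_{i=1}^pv_i|\ip{\bm\omega_i}{\bm z}|\quad\text{s.t.}\quad\bm{Az}=\bm{Ax},
\end{align}
with nonnegative weights $v_i$. The number of measurements that this program needs is given, up to a narrow window, by the statistical dimension of a descent cone \cite{almt}.

Takbiri and Daei \cite{td} consider the case where $\bm x$ is random with a known distribution. They choose the weights by minimizing an estimate of the expected statistical dimension, and their method is aimed in particular at coherent operators with $p\gg n$. In this framework, appending rows to $\bm\Omega$ can never worsen the optimum, since a new row can be given weight zero. More redundancy is thus an obvious way to improve on their recovery performance. Its price is that every row with a nonzero weight adds a term to \eqref{eq.prog}.

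This paper determines how far that improvement can go. For tight weighted frames, redundancy stops helping once it exceeds the order of the number of measurements per effective nonzero coefficient. We also construct frames and distributions for which all of this redundancy is needed.

\subsection{Contributions, Prior Arts and Key Differences}
Weights that minimize a bound on the statistical dimension were found for $\bm\Omega=\bm I$ by Flinth \cite{flinth} and, for random signals, by D\'iaz et al.\ \cite{diaz}. The extension in \cite{td} to redundant operators builds on a bound of Genzel, Kutyniok and M\"arz \cite{gkm}, whose experiments indicate that redundancy can be beneficial. These works take the number of rows as given.

The number of rows has been studied in depth for a different purpose, namely to approximate the \emph{values} of $f_{\bm v}$ within a factor $1\pm\epsilon$. Talagrand \cite{talagrand} showed that $O(\epsilon^{-2}n\log n)$ reweighted rows suffice, and Cohen and Peng \cite{cohen} made this algorithmic. Reis and Rothvoss \cite{rr26} recently reduced the number to $O(\epsilon^{-2}n)$. Exact recovery, however, is decided by the \emph{subdifferential} of $f_{\bm v}$ at $\bm x$, which these results do not preserve. We are not aware of earlier upper or lower bounds on the number of rows needed to preserve the statistical dimension.

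Let $m$ be an upper bound on the statistical dimension of the signals, and let $k>0$ be a lower bound on their effective sparsity (Definition \ref{def.k}). For a tight weighted frame one may always take $k=1$. Our contributions are as follows.
\begin{enumerate}
\item Any weighted operator can be pruned at random to $\rho n$ rows, for $\rho$ above an absolute constant. The effect on the mean squared distance to any subdifferential is no worse than that of Gaussian noise of normalized variance $O(1/\rho)$ (Lemma \ref{lem.prune}).
\item Consequently, for $m\ge\max\{1,k\}$, some $O(nm/(\epsilon k))$ rows preserve the expected statistical dimension $\db$ up to a factor $1+\epsilon$ and an additive $O(\db^{1/2}+1)$ (Theorem \ref{thm.upper}). This count has no logarithmic factor and does not involve $p$.
\item The order $nm/k$ is optimal for all positive integers $k\le m\le n$ with $m/k$ large enough (Theorem \ref{thm.lower}). On a suitable tight frame, a small constant multiple of $nm/k$ rows requires nearly $n$ measurements, even if the weights are chosen with full knowledge of the distribution.
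\end{enumerate}
The last result shows that the linear-size theorem of \cite{rr26} has no counterpart for exact recovery.

Several of our tools are borrowed. Repeatedly doubling or deleting weights, combined with the contraction principle, is Talagrand's scheme \cite{talagrand}. We control the frame operator with the barrier of Batson, Spielman and Srivastava \cite{bss} in the regularized form of \cite{alo}, following the partial coloring walks of \cite{rr20,lwz}. Our walk moves two weights at a time, so that it stays dominated by independent signs. The lower bound uses Kashin's rotation \cite{kashin,stj} and Esseen's Fourier approach to the Kolmogorov--Rogozin inequality \cite{esseen}.

\subsection{Outline}
Section \ref{sec.geo} collects the convex geometry that we need. Section \ref{sec.main} states the upper and lower bounds. Section \ref{sec.ex} constructs the extremal examples, and Section \ref{sec.con} concludes. The proofs of the numbered results are in the Appendix.

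\subsection{Notation}
Row norms can be absorbed into the weights, so we assume throughout that $\|\bm\omega_i\|_2=1$ for all $i$. Weights lie in $\R_+^p=[0,\infty)^p$, and $\|\bm v\|_0$ counts their nonzero entries. We write $[d]=\{1,\dots,d\}$ and $a\wedge b=\min\{a,b\}$. The all-ones vector is $\bm1$, the coordinate vectors are $\bm e_i$, and $\mathbb B_q^N$ is the unit $\ell_q$ ball of $\R^N$. The vector $\bm g$ is standard Gaussian and independent of everything else. A random sign is uniform on $\{\pm1\}$, and $\preceq$ is the semidefinite order. The letters $c$ and $C$, with or without subscripts, denote positive absolute constants.

\section{Convex Geometry}\label{sec.geo}
\subsection{Descent Cones}
The subdifferential of $f_{\bm v}$ at $\bm x$ is the polytope
\begin{align}\label{eq.sub}
\partial f_{\bm v}(\bm x)=\Big\{\sum_{i=1}^pv_iz_i\bm\omega_i:\ \|\bm z\|_\infty\le1,\ \ z_i=\sgn\ip{\bm\omega_i}{\bm x}\ \text{ if }\ \ip{\bm\omega_i}{\bm x}\ne0\Big\}.
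\end{align}
Each of its points has inner product $f_{\bm v}(\bm x)$ with $\bm x$. The descent cone consists of the directions $\bm h$ with $f_{\bm v}(\bm x+t\bm h)\le f_{\bm v}(\bm x)$ for some $t>0$. Since $f_{\bm v}$ is polyhedral, the polar of this cone is $\cone\partial f_{\bm v}(\bm x)=\bigcup_{t\ge0}t\,\partial f_{\bm v}(\bm x)$.

\subsection{Statistical Dimension}
\begin{defn}[\cite{almt,diaz}]
The statistical dimension at $\bm x$, and the expected statistical dimension for a random $\bm x$, are
\begin{align}
\delta(\bm x,\bm v):=\E_{\bm g}\dist^2\big(\bm g,\cone\partial f_{\bm v}(\bm x)\big),\qquad\db(\bm v):=\E_{\bm x}\,\delta(\bm x,\bm v).
\end{align}
\end{defn}
Let $\bm A$ have i.i.d.\ standard Gaussian entries and let $0<\eta<1$. By \cite[Theorem II]{almt}, the program \eqref{eq.prog} recovers $\bm x$ with probability at least $1-\eta$ if $\bm A$ has at least $\delta(\bm x,\bm v)+\sqrt{8n\log(4/\eta)}$ rows. It does so with probability at most $\eta$ if $\bm A$ has at most $\delta(\bm x,\bm v)-\sqrt{8n\log(4/\eta)}$ rows.

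We also use the standard upper bound
\begin{align}
B(\bm x,\bm v):=\inf_{t\ge0}\E_{\bm g}\dist^2\big(\bm g,t\,\partial f_{\bm v}(\bm x)\big)\ge\delta(\bm x,\bm v).
\end{align}
The following auxiliary estimate is of the type proved by Foygel and Mackey \cite[Proposition 1]{fm}. Their decomposability hypothesis can fail for analysis operators \cite{daei}, so we give a short proof that does not use it.
\begin{lem}\label{lem.scale}
If $f_{\bm v}(\bm x)>0$, then $B(\bm x,\bm v)\le\big(\sqrt{\delta(\bm x,\bm v)}+2\big)^2$.
\end{lem}
Proof. See Appendix \ref{app.scale}.

\section{Main Results}\label{sec.main}
We first bound the number of nonzero weights that suffice, and then show that the bound is attained.

\subsection{A Sufficient Number of Weights}
\begin{defn}[Effective sparsity]\label{def.k}
For $\bm v\ne\bm0$ and $\bm x\ne\bm0$, let
\begin{align}
\Lambda(\bm v):=\lambda_{\max}\Big(\sum_{i=1}^pv_i\bm\omega_i\bm\omega_i^T\Big),\qquad k(\bm x,\bm v):=\frac{f_{\bm v}(\bm x)^2}{\Lambda(\bm v)^2\|\bm x\|_2^2}.
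\end{align}
The weighted frame is called \emph{tight} if $\sum_iv_i\bm\omega_i\bm\omega_i^T=\Lambda(\bm v)\bm I$.
\end{defn}
For the $\ell_1$ norm, $k(\bm x,\bm1)$ is the numerical sparsity $\|\bm x\|_1^2/\|\bm x\|_2^2$; see \cite{lopes}. In general, $f_{\bm v}(\bm x)\|\bm x\|_2\ge\sum_iv_i\ip{\bm\omega_i}{\bm x}^2$. Hence
\begin{align}\label{eq.cond}
k(\bm x,\bm v)\ge K^{-2}\quad\text{if $\textstyle\sum_iv_i\bm\omega_i\bm\omega_i^T$ has condition number at most $K$.}
\end{align}

The next lemma is the main step. It holds for every operator and all weights.
\begin{lem}\label{lem.prune}
There is an absolute constant $C_0$ with the following property. For every nonzero $\bm v\in\R_+^p$ and every $\rho\ge C_0$, there is a random $\vh\in\R_+^p$ with $\|\vh\|_0\le\rho n$ such that, for all $\bm x,\bm y\in\R^n$,
\begin{align}\label{eq.noise}
\E_{\vh}\dist^2\big(\bm y,\partial f_{\vh}(\bm x)\big)\le\E_{\bm g}\dist^2\big(\bm y+\tau\bm g,\partial f_{\bm v}(\bm x)\big),\qquad\tau^2=\frac{C_0\Lambda(\bm v)^2}{\rho}.
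\end{align}
\end{lem}
Proof. See Appendix \ref{app.prune}.

The extra noise in \eqref{eq.noise} is isotropic, so it merges with the Gaussian vector in the definition of the statistical dimension. A small change of the scale $t$ then absorbs it.

\begin{thm}\label{thm.upper}
Let $\bm v\in\R_+^p$ be nonzero, and let $k>0$, $m\ge\max\{1,k\}$ and $0<\epsilon\le1$. Suppose that the random signal $\bm x$ is almost surely nonzero and satisfies
\begin{align}\label{eq.hyp}
\delta(\bm x,\bm v)\le m\quad\text{and}\quad k(\bm x,\bm v)\ge k
\end{align}
almost surely. Then there is $\vh\in\R_+^p$ with
\begin{align}
\|\vh\|_0\le\frac{C\,nm}{\epsilon\,k}\qquad\text{and}\qquad\db(\vh)\le(1+\epsilon)\Big(\sqrt{\db(\bm v)}+2\Big)^2.
\end{align}
\end{thm}
Proof. See Appendix \ref{app.upper}.

\begin{rem}(Special cases)
For a tight weighted frame, \eqref{eq.hyp} always holds with $k=1$ and $m=n$. Hence $O(n^2/\epsilon)$ rows suffice for every distribution on $\R^n\setminus\{\bm0\}$. If the signals obey the usual law $m=O(k\log(2n/k))$, then $O(\epsilon^{-1}n\log(2n/k))$ rows suffice. If $k$ is proportional to $n$, then $O(n/\epsilon)$ rows suffice.
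\end{rem}
\begin{rem}(Designed weights)
The starting weights may come from any design rule, including that of \cite{td}. Suppose that $\bm\Omega$ is a unit-norm tight frame and that $\max_iv_i\le K\min_iv_i$. By \eqref{eq.cond}, all but $O(K^2nm/\epsilon)$ of the rows can then be discarded, however large $p$ is.
\end{rem}

\subsection{A Matching Lower Bound}
\begin{thm}\label{thm.lower}
There is an absolute constant $c>0$ with the following property. Let $0<\epsilon<1$, and let $k,m,n$ be positive integers with $k\le c\epsilon^8m$ and $m\le n$. Then there are a unit-norm tight frame $\bm\Omega$ in $\R^n$ and a finitely supported distribution of $\bm x$ such that:
\begin{enumerate}
\item with constant weights, every signal satisfies $\delta(\bm x,\bm1)\le m$ and $k(\bm x,\bm1)\ge k$;
\item every $\bm v\in\R_+^p$ with $\|\bm v\|_0\le c\epsilon^4nm/k$ satisfies $\db(\bm v)\ge(1-\epsilon)n$.
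\end{enumerate}
\end{thm}
Proof. The construction is in Section \ref{sec.tight}, and its parameters are chosen in Appendix \ref{app.lower}.

\begin{rem}(Sharpness)
Take $\epsilon=0.01$. In this example, the best weights with $c'nm/k$ nonzero entries have $\db\ge0.99n$. By Theorem \ref{thm.upper}, the best weights with $Cnm/k$ nonzero entries have $\db\le18m$. A constant factor in the number of rows thus separates $O(m)$ measurements from almost no compression. The choice $k=1$ and $m=\lfloor n/100\rfloor$ shows that order $n^2$ rows can be necessary.
\end{rem}
\begin{rem}(Scope)
Theorem \ref{thm.lower} concerns exact recovery with reweighted rows of the given operator. The frame has repeated and nearly parallel rows, most analysis coefficients are nonzero, and the signals differ from each other only in a component of small amplitude. The theorem makes no claim about approximate recovery or about the design of a different operator.
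\end{rem}

\section{Examples}\label{sec.ex}
\subsection{A Tight Frame That Cannot Be Pruned}\label{sec.tight}
The idea is to use many slightly tilted copies of two orthonormal bases. A signal is orthogonal to a few of the copies, and these make the subdifferential large. The other copies are split at random into a positive half and a negative half. Their contributions cancel under constant weights because the two bases have the same sum. Sparse weights cannot reproduce the cancellation, because no nonzero vector is nearly sparse in both bases.

The two bases come from a version of Kashin's theorem.
\begin{lem}\label{lem.kashin}
There is an absolute constant $\kappa\in(0,1]$ such that, for every $N\ge2$, some orthogonal $\bm Q\in\R^{N\times N}$ satisfies $\bm{Q1}=\bm1$ and
\begin{gather}
\mathbb B_\infty^N+\bm Q\,\mathbb B_\infty^N\supseteq\kappa\sqrt N\,\mathbb B_2^N,\label{eq.k1}\\
\|\bm a-\bm{Qb}\|_2\ge\frac\kappa4\big(\|\bm a\|_2+\|\bm b\|_2\big)\quad\text{whenever}\quad\|\bm a\|_0,\|\bm b\|_0\le\frac{\kappa^2N}{16}.\label{eq.k2}
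\end{gather}
\end{lem}
Proof. See Appendix \ref{app.kashin}.

Fix integers $N\ge2$, $k\ge1$, $d\ge2$ and $1\le\ell\le d$. Put
\begin{align*}
D=2d-1,\qquad n=N+k+D,\qquad\theta=\frac\ell d,\qquad\eta=\frac1{4n},\qquad\alpha=\sqrt{1-\eta^2}.
\end{align*}
Identify $\R^n$ with $\R^N\times\R^k\times Y$, where $Y=\{\bm y\in\R^{2d}:\sum_jy_j=0\}$. Let $\bm u_1,\dots,\bm u_D$ be an orthonormal basis of $Y$. For $j\in[2d]$, let $\bm s_j=\sqrt{2d/D}\,(\bm e_j-\bm1/(2d))$. These are unit vectors in $Y$, and
\begin{align}\label{eq.simplex}
\sum_j\bm s_j=\bm0,\qquad\sum_j\bm s_j\bm s_j^T=\frac{2d}D\bm I_Y,\qquad\ip{\bm s_j}{\bm y}=\sqrt{\frac{2d}D}\,y_j\quad(\bm y\in Y).
\end{align}
Set $\bm Q_j=\bm I$ for $j\le d$ and $\bm Q_j=\bm Q$ for $j>d$.

\emph{The frame.} The rows of $\bm\Omega$ are the following unit vectors:
\begin{align*}
&\text{type I:}&&(\alpha\bm Q_j\bm e_i,\ \bm0,\ \eta\bm s_j),&&i\in[N],\ j\in[2d],&&\text{each repeated $M_1$ times;}\\
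&\text{type II:}&&(\bm0,\ \eta\bm e_a,\ \pm\alpha\bm u_b),&&a\in[k],\ b\in[D],&&\text{each repeated $M_2$ times;}\\
&\text{type III:}&&(\bm0,\ \bm e_a,\ \bm0),&&a\in[k],&&\text{each repeated $M_3$ times.}
\end{align*}
The type I rows with a given $j$ form \emph{group} $j$. The multiplicities are
\begin{align}\label{eq.mult}
M_1=\frac\Lambda{2d\alpha^2},\qquad M_2=\frac\Lambda{2k\alpha^2}\Big(1-\frac{N\eta^2}{D\alpha^2}\Big),\qquad M_3=\Lambda-2DM_2\eta^2.
\end{align}
They are positive rational multiples of $\Lambda$, and we choose $\Lambda>0$ so that all three are integers.

\emph{The signal.} Draw independently a uniform permutation $\pi$ of $[d]$, a uniform $\ell$-element subset $T$ of $[d]$, and random signs $\chi_1,\dots,\chi_d$. Define $\bm y\in Y$ and $\bm x$ by
\begin{align}\label{eq.signal}
y_j=-y_{d+\pi(j)}=\begin{cases}0,&j\in T,\\ \chi_j,&j\in[d]\setminus T,\end{cases}\qquad\qquad\bm x=\Big(\bm0,\ \bm1,\ \frac{\eta\,\bm y}{2\sqrt{2d}}\Big).
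\end{align}

\begin{prop}\label{prop.ex}
The frame above satisfies $\bm\Omega^T\bm\Omega=\Lambda\bm I$. Every signal \eqref{eq.signal} satisfies
\begin{align}\label{eq.exup}
k(\bm x,\bm1)\ge k\qquad\text{and}\qquad\delta(\bm x,\bm1)\le4d+\frac{34k}{\kappa^2\theta^2}.
\end{align}
Every $\bm v\in\R_+^p$ with $\|\bm v\|_0\le\kappa^2Nd/32$ satisfies
\begin{align}\label{eq.exlow}
\db(\bm v)\ge N-2-CN(\theta^2d)^{1/4}.
\end{align}
\end{prop}
Proof. See Appendix \ref{app.ex}.

\subsection{An Ill-conditioned Operator}
A simpler example shows that, without the effective sparsity, no bound in terms of $n$ and $m$ is possible. Let $n\ge3$, $d\ge2$, $0<\eta\le1/2$ and $\alpha=\sqrt{1-\eta^2}$. In $\R^{n-2}\times\R^2$, take the rows $(\alpha\bm e_i,\eta\bm s_j)$ for $i\in[n-2]$ and $j\in[2d]$, where now $\bm s_j=(\cos(\pi j/d),\sin(\pi j/d))$. Let $J$ be uniform on $[d]$, and let $\bm x=(\bm0,\bm y)$ with $\bm y$ a unit vector orthogonal to $\bm s_J$.

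Since $\bm s_{j+d}=-\bm s_j$, the rows with nonzero coefficients cancel in the first block of \eqref{eq.sub}. The first block of $\partial f_{\bm1}(\bm x)$ is therefore $2\alpha\mathbb B_\infty^{n-2}\supseteq\mathbb B_\infty^{n-2}$, and the second block has norm at most $2dn\eta$. Taking first $t$ large and then $\eta$ small gives $\delta(\bm x,\bm1)\le\E\dist^2(\bm g,t\,\partial f_{\bm1}(\bm x))\le3$.

On the other hand, each row is orthogonal to $\bm x$ with probability $1/d$. For any $\bm v$, the linear span of $\partial f_{\bm v}(\bm x)$ thus has expected dimension at most $1+\|\bm v\|_0/d$. Hence $\db(\bm v)\ge n-1-\|\bm v\|_0/d$. Here $d$ can be arbitrarily large with $n$ fixed.

\section{Conclusion}\label{sec.con}
We determined how many rows of an analysis operator must be kept to preserve its expected sample complexity up to a constant factor. For signals of statistical dimension at most $m$ and effective sparsity at least $k\ge1$, the worst-case answer is of order $nm/k$, provided that $m/k$ and $n/m$ exceed absolute constants. This limits what distribution-aware weighting can gain from further redundancy in well-conditioned weighted frames. We have not determined the optimal dependence on $\epsilon$, nor whether the rate $1/k$ remains sharp for $k<1$.

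\appendix
\subsection{Proof of Lemma \ref{lem.scale}}\label{app.scale}
Write $\mathcal K=\partial f_{\bm v}(\bm x)$, and let $\mathcal P$ be the projection onto $\cone\mathcal K$. Then $\mathcal P(\bm g)\in t(\bm g)\mathcal K$, where $t(\bm g)=\ip{\mathcal P(\bm g)}{\bm x}/f_{\bm v}(\bm x)$ is a continuous nonnegative function. Let $t_0$ be a median of $t(\bm g)$.

The closed sets $\{t\le t_0\}$ and $\{t\ge t_0\}$ have Gaussian measure at least $1/2$. Let $d_-$ and $d_+$ be the distances from $\bm g$ to them. The Gaussian isoperimetric inequality \cite[Section 1.1]{lt} gives $\PP\{d_\pm>r\}\le\PP\{g_1>r\}$ for $r\ge0$, so $\E d_\pm^2\le1/2$. One of $d_-,d_+$ is zero. By the intermediate value theorem, the other is the distance from $\bm g$ to $\{t=t_0\}$. A nearest point $\bm g'$ of this level set therefore satisfies $\E\|\bm g-\bm g'\|_2^2\le1$. Since $\mathcal P(\bm g')\in t_0\mathcal K$,
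\begin{align*}
\dist(\bm g,t_0\mathcal K)\le\|\bm g-\bm g'\|_2+\dist(\bm g',\cone\mathcal K)\le2\|\bm g-\bm g'\|_2+\dist(\bm g,\cone\mathcal K).
\end{align*}
Taking $L^2$ norms proves the lemma.\hfill$\square$

\subsection{Proof of Lemma \ref{lem.prune}}\label{app.prune}
The pruning proceeds in rounds and does not depend on $\bm x$ or $\bm y$. Steps 1--3 treat one round. Its input is $\bm w\in\R_+^p$ with $q:=\|\bm w\|_0\ge256n$ and $\sum_i\bm A_i\preceq L\bm I$, where $\bm A_i=w_i\bm\omega_i\bm\omega_i^T$. Its output is $w_i'=w_i(1+\xi_i)$ for a random $\bm\xi\in\{-1,0,1\}^p$ supported on
\begin{align*}
\mathcal I=\{i:0<w_i\le8Ln/q\}.
\end{align*}

\emph{Step 1: One round.} Put $\gamma=L/\sqrt q$. For symmetric $\bm X$, define
\begin{align*}
\Psi(\bm X)=\min_{u>\lambda_{\max}(\bm X)}\big\{u+\gamma^2\tr(u\bm I-\bm X)^{-1}\big\}.
\end{align*}
Then $\lambda_{\max}(\bm X)\le\Psi(\bm X)$ and $\Psi(\bm0)=2L\sqrt{n/q}$. At the minimizing $u$, the matrix $\bm R=(u\bm I-\bm X)^{-1}$ satisfies $\gamma^2\tr\bm R^2=1$, and hence $\tr\bm R\le\sqrt n/\gamma$.

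Start with $\bm\xi=\bm0$ and make $\lceil q/16\rceil\le q/8$ moves, each using two new indices. Before a move, let $\bm X=\sum_i\xi_i\bm A_i$, let $u$ and $\bm R$ be as above, and set $a_i=\tr(\bm{RA}_i)$ and $b_i=\gamma^2\tr(\bm R^2\bm A_i)$. These numbers are nonnegative, and
\begin{align*}
\sum_iw_i\le Ln,\qquad\sum_ia_i\le\sqrt{nq},\qquad\sum_ib_i\le L.
\end{align*}
At most $q/4$ indices have been used. By Markov's inequality, at least $3q/8$ unused indices satisfy all of
\begin{align*}
i\in\mathcal I,\qquad a_i\le a:=8\sqrt{n/q}\le\tfrac12,\qquad b_i\le8L/q.
\end{align*}
Two of them, $i$ and $j$, have $|b_i-b_j|\le(8L/q)/(3q/8-1)\le32L/q^2$. Select such a pair by a fixed rule, draw a fresh random sign $\zeta$, and set $(\xi_i,\xi_j)=(\zeta,-\zeta)$.

To bound the change in $\Psi$, put $\bm E_i=\bm R^{1/2}\bm A_i\bm R^{1/2}$ and $\bm E=\zeta(\bm E_i-\bm E_j)$. Since $\bm0\preceq\bm E_i,\bm E_j\preceq a\bm I$, the operator norm of $\bm E$ is at most $1/2$, and $\bm E^2\preceq2(\bm E_i^2+\bm E_j^2)\preceq2a(\bm E_i+\bm E_j)$. Thus
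\begin{align*}
(\bm I-\bm E)^{-1}\preceq\bm I+\bm E+2\bm E^2\preceq\bm I+\bm E+4a(\bm E_i+\bm E_j).
\end{align*}
The same $u$ remains admissible after the move, and the new resolvent is $\bm R^{1/2}(\bm I-\bm E)^{-1}\bm R^{1/2}$. For either value of $\zeta$, the potential therefore grows by at most
\begin{align*}
|b_i-b_j|+4a(b_i+b_j)\le32L/q^2+64aL/q.
\end{align*}
After all the moves, $\Psi\le2L\sqrt{n/q}+4L/q+8aL\le70L\sqrt{n/q}$. Each move deletes exactly one weight. So, for every outcome,
\begin{align}\label{eq.round}
\|\bm w'\|_0=q-\lceil q/16\rceil,\qquad\sum_iw_i'\bm\omega_i\bm\omega_i^T\preceq L\big(1+70\sqrt{n/q}\big)\bm I.
\end{align}

\emph{Step 2: Domination by independent signs.} We build $\bm\chi\in\{\pm1\}^p$ alongside $\bm\xi$. At a move on the pair $(i,j)$, toss a fresh fair coin. On heads set $(\chi_i,\chi_j)=(\zeta,-\zeta)$. On tails set $(\chi_i,\chi_j)=(\zeta',\zeta')$, with $\zeta'$ a fresh random sign. At the end, give fresh random signs to all unused coordinates.

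Conditionally on everything before a move, $(\chi_i,\chi_j)$ is uniform on $\{\pm1\}^2$. Hence $\bm\chi$ equals any fixed sign vector with probability $2^{-p}$. Conditionally on the whole sequence of signs $\zeta$, the mean of $\bm\chi$ is $\bm\xi/2$. Let $\bm\chi_{\mathcal I}$ be $\bm\chi$ with its entries outside $\mathcal I$ set to zero. Jensen's inequality gives
\begin{align}\label{eq.dom}
\E F(\bm\xi)\le\E F(2\bm\chi_{\mathcal I})\quad\text{for every convex }F:\R^p\to\R.
\end{align}

\emph{Step 3: From signs to Gaussian noise.} Fix $\bm x$. Let $\varphi_i(r)=r\sgn\ip{\bm\omega_i}{\bm x}$ if $\ip{\bm\omega_i}{\bm x}\ne0$, and $\varphi_i(r)=|r|$ otherwise. Each $\varphi_i$ is $1$-Lipschitz. For $\bm y\in\R^n$ and arbitrary real weights, define
\begin{align*}
G(\bm y,\bm w)=\sup_{\bm h\in\R^n}\Big\{2\ip{\bm y}{\bm h}-\|\bm h\|_2^2-2\sum_iw_i\varphi_i(\ip{\bm\omega_i}{\bm h})\Big\}.
\end{align*}
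This function is finite and jointly convex. For $\bm w\ge\bm0$, the sum over $i$ is the support function of $\partial f_{\bm w}(\bm x)$, so minimax duality gives $G(\bm y,\bm w)=\dist^2(\bm y,\partial f_{\bm w}(\bm x))$.

We use the contraction argument of \cite[Theorem 4.12]{lt} with an offset. For a random sign $\chi$, a $1$-Lipschitz $\varphi$, a number $s\ge0$ and a function $\Phi$ for which the suprema are finite,
\begin{align*}
\E\sup_{\bm h}\{\Phi(\bm h)+\chi s\varphi(\ip{\bm\omega}{\bm h})\}
&\le\tfrac12\sup_{\bm h,\bm h'}\{\Phi(\bm h)+\Phi(\bm h')+s|\ip{\bm\omega}{\bm h-\bm h'}|\}\\
&=\E\sup_{\bm h}\{\Phi(\bm h)+\chi s\ip{\bm\omega}{\bm h}\}.
\end{align*}
The equality holds because the expression is symmetric in $\bm h$ and $\bm h'$. Apply \eqref{eq.dom}, and then apply this inequality with $\varphi=-\varphi_i$ to one index $i\in\mathcal I$ at a time. This gives
\begin{align*}
\E G(\bm y,\bm w')\le\E G\Big(\bm y+2\sum_{i\in\mathcal I}\chi_iw_i\bm\omega_i,\ \bm w\Big).
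\end{align*}
A standard normal variable $Z$ satisfies $\sgn Z=\sqrt{\pi/2}\,\E[Z\mid\sgn Z]$. By Jensen's inequality, we may replace the $\chi_i$ by independent copies of $\sqrt{\pi/2}\,Z$. The perturbation of $\bm y$ is then Gaussian with covariance
\begin{align*}
2\pi\sum_{i\in\mathcal I}w_i^2\bm\omega_i\bm\omega_i^T\preceq\frac{16\pi L^2n}q\bm I.
\end{align*}
Adding an independent centered Gaussian vector cannot decrease the mean of a convex function. Therefore, for all $\bm y$,
\begin{align}\label{eq.onestep}
\E G(\bm y,\bm w')\le\E G\big(\bm y+\sqrt{16\pi L^2n/q}\ \bm g,\ \bm w\big).
\end{align}

\emph{Step 4: Iteration.} Start from $\bm v$ and run rounds as long as more than $\rho n$ weights are nonzero. Call the result $\vh$. By \eqref{eq.round}, the support sizes $q_0,q_1,\dots$ at the starts of the executed rounds are deterministic. They exceed $\rho n$ and satisfy $q_{r+1}\le15q_r/16$. Hence
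\begin{align*}
\sum_r\sqrt{n/q_r}\le32/\sqrt\rho,\qquad\sum_rn/q_r\le16/\rho.
\end{align*}
Again by \eqref{eq.round}, in round $r$ we may take
\begin{align*}
L=\Lambda(\bm v)\prod_{r'<r}\big(1+70\sqrt{n/q_{r'}}\big)\le\Lambda(\bm v)\,e^{2240/\sqrt\rho}.
\end{align*}
For $C_0$ large enough, $L\le2\Lambda(\bm v)$ and $q_r\ge256n$ in every round. Apply \eqref{eq.onestep} conditionally, from the last round back to the first, with independent Gaussian vectors. Their variances add up to at most $1024\pi\Lambda(\bm v)^2/\rho\le\tau^2$. Adding Gaussian noise once more raises the variance to $\tau^2$ and proves \eqref{eq.noise}.\hfill$\square$

\subsection{Proof of Theorem \ref{thm.upper}}\label{app.upper}
Apply Lemma \ref{lem.prune} with $\rho=20C_0m/(\epsilon k)\ge C_0$. Fix a nonzero $\bm x$ that satisfies \eqref{eq.hyp}, and write $J(t)=\E\dist^2(\bm g,t\,\partial f_{\bm v}(\bm x))$. By Lemma \ref{lem.scale} and the continuity of $J$, we have $\inf_{t>0}J(t)=B(\bm x,\bm v)\le9m$. Take any $t>0$ with $J(t)\le10m$.

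The set $t\,\partial f_{\bm v}(\bm x)$ lies in the hyperplane $\{\bm z:\ip{\bm z}{\bm x}=tf_{\bm v}(\bm x)\}$. Thus
\begin{align*}
J(t)\ge\frac{\E\big(\ip{\bm g}{\bm x}-tf_{\bm v}(\bm x)\big)^2}{\|\bm x\|_2^2}\ge t^2\Lambda(\bm v)^2k,\qquad\text{so}\qquad t^2\tau^2\le\frac{C_0J(t)}{\rho k}\le\frac\epsilon2.
\end{align*}
Put $\sigma^2=t^{-2}-\tau^2>0$. Average \eqref{eq.noise} over $\bm y\sim\mathcal N(\bm0,\sigma^2\bm I)$. Then $\bm y+\tau\bm g$ has the law of $\bm g/t$, and we obtain
\begin{align*}
\E_{\vh}\,\delta(\bm x,\vh)\le\sigma^{-2}\,\E\dist^2\big(\bm y,\partial f_{\vh}(\bm x)\big)\le\frac{J(t)}{\sigma^2t^2}=\frac{J(t)}{1-t^2\tau^2}\le(1+\epsilon)J(t).
\end{align*}
Taking the infimum over such $t$ and using Lemma \ref{lem.scale} gives
\begin{align*}
\E_{\vh}\,\delta(\bm x,\vh)\le(1+\epsilon)\big(\sqrt{\delta(\bm x,\bm v)}+2\big)^2.
\end{align*}
The law of $\vh$ does not depend on $\bm x$. Averaging over $\bm x$ and using the concavity of $r\mapsto(\sqrt r+2)^2$, we get $\E_{\vh}\db(\vh)\le(1+\epsilon)(\db(\bm v)^{1/2}+2)^2$. Some realization of $\vh$ satisfies the same bound.\hfill$\square$

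\subsection{Proof of Lemma \ref{lem.kashin}}\label{app.kashin}
We use the volume ratio theorem \cite{stj}, \cite[Lecture 4]{ball}. It states that if a symmetric convex body $\mathcal K\subset\R^r$ contains $\mathbb B_2^r$ and $\vol\mathcal K\le R^r\vol\mathbb B_2^r$, then $\mathcal K\cap\bm U\mathcal K\subseteq C(R)\,\mathbb B_2^r$ for some orthogonal $\bm U$, where $C(R)$ depends only on $R$.

Let $\mathcal L=\sqrt N\,\mathbb B_1^N$ and $\bm u=\bm1/\sqrt N$. Let $\bm P$ be the orthogonal projection onto $\bm u^\perp$, and put $\mathcal K=\bm P\mathcal L$. This body contains the unit ball of $\bm u^\perp$. We have $\bm u\in\mathcal L$, and $|\ip{\bm h}{\bm u}|\le1$ for $\bm h\in\mathcal L$. Hence $\mathcal K+[-\bm u,\bm u]\subseteq3\mathcal L$, and
\begin{align*}
2\vol_{N-1}\mathcal K\le(6\sqrt N)^N/N!\le(6e/\sqrt N)^N.
\end{align*}
Since $\vol\mathbb B_2^{N-1}\ge(2/\sqrt N)^{N-1}$, the theorem applies in $\bm u^\perp$ with $R=9e^2$. Extend the resulting $\bm U$ to $\bm Q$ by setting $\bm{Qu}=\bm u$.

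If $\bm h\in\mathcal L\cap\bm Q\mathcal L$, then $\bm{Ph}\in\mathcal K\cap\bm U\mathcal K$, so $\|\bm h\|_2\le C(R)+1=:1/\kappa$. By homogeneity,
\begin{align}\label{eq.kashin}
\|\bm h\|_1+\|\bm Q^T\bm h\|_1\ge\kappa\sqrt N\|\bm h\|_2\quad\text{for all }\bm h\in\R^N.
\end{align}
This is \eqref{eq.k1}, written in terms of support functions.

For \eqref{eq.k2}, apply \eqref{eq.kashin} to $\bm h=\bm a$ and to $\bm h=\bm{Qb}$. In both cases the left side is at most
\begin{align*}
\|\bm a\|_1+\|\bm b\|_1+\sqrt N\|\bm a-\bm{Qb}\|_2\le\sqrt N\Big(\frac\kappa4(\|\bm a\|_2+\|\bm b\|_2)+\|\bm a-\bm{Qb}\|_2\Big).
\end{align*}
Adding the two inequalities gives \eqref{eq.k2}.\hfill$\square$

\subsection{Proof of Proposition \ref{prop.ex}}\label{app.ex}
\emph{Step 1: Tightness and effective sparsity.} The off-diagonal block of $\bm\Omega^T\bm\Omega$ coming from type I is $M_1\alpha\eta\sum_j(\bm Q_j\bm1)\bm s_j^T$. It vanishes because $\bm Q_j\bm1=\bm1$ and $\sum_j\bm s_j=\bm0$. The off-diagonal blocks coming from type II cancel between the two signs. The three diagonal blocks are multiples of the identity, with factors
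\begin{align*}
2dM_1\alpha^2,\qquad2DM_2\eta^2+M_3,\qquad\frac{2d}DNM_1\eta^2+2kM_2\alpha^2.
\end{align*}
By \eqref{eq.mult}, all three equal $\Lambda$. Since $\eta=1/(4n)$, we also have
\begin{align*}
\frac\Lambda{2d}\le\alpha M_1\le M_1\le\frac\Lambda d,\qquad\frac\Lambda{4k}\le M_2\le\frac\Lambda k,\qquad0<M_3\le\Lambda.
\end{align*}

The last block of $\bm x$ has norm at most $\eta/2$, so all coefficients of types II and III are positive. By \eqref{eq.simplex}, the coefficients in group $j$ have sign $y_j$. Summing over types II and III only,
\begin{align*}
f_{\bm1}(\bm x)\ge k(2DM_2\eta+M_3)=k\Lambda+2kDM_2(\eta-\eta^2)\ge\Lambda(k+\eta/4).
\end{align*}
Since $\|\bm x\|_2^2\le k+\eta^2/4$, it follows that $k(\bm x,\bm1)\ge k$.

\emph{Step 2: Constant weights.} Consider any point of $\partial f_{\bm1}(\bm x)$. Its second block is $(2DM_2\eta+M_3)\bm1$, of norm at most $\frac32\Lambda\sqrt k$. In its third block the type II rows cancel, so that block has norm at most $2dNM_1\eta\le\Lambda/2$. The last two blocks together thus have norm at most $2\Lambda\sqrt k$.

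In the first block, the groups with $y_j\ne0$ contribute $\alpha M_1\sum_jy_j\bm1=\bm0$. There are $\ell$ groups with $y_j=0$ for each of the two bases. By \eqref{eq.k1}, the first block ranges over
\begin{align*}
\alpha M_1\ell\,\big(\mathbb B_\infty^N+\bm Q\,\mathbb B_\infty^N\big)\supseteq\tfrac12\Lambda\theta\kappa\sqrt N\,\mathbb B_2^N.
\end{align*}
Take $t=2/(\Lambda\theta\kappa)$ and split $\bm g=(\bm g',\bm g'')$ with $\bm g'\in\R^N$. Then
\begin{align*}
\delta(\bm x,\bm1)\le\E\big(\|\bm g'\|_2-\sqrt N\big)_+^2+\E\Big(\|\bm g''\|_2+\frac{4\sqrt k}{\kappa\theta}\Big)^2\le1+2(k+D)+\frac{32k}{\kappa^2\theta^2}.
\end{align*}
Here we used $\E\|\bm g'\|_2\le\sqrt N$ and $\operatorname{Var}\|\bm g'\|_2\le1$. This proves \eqref{eq.exup}.

\emph{Step 3: Reduction for sparse weights.} Let $\|\bm v\|_0\le\kappa^2Nd/32$. Add up the weights of the copies of each type I row and multiply by $\alpha$. This gives vectors $\bm a_j\in\R_+^N$ for the groups $j\in[d]$, and $\bm b_l\in\R_+^N$ for the groups $d+l$ with $l\in[d]$. Put $\bm\Delta_{jl}=\bm a_j-\bm{Qb}_l$, $\mu_j=\|\bm a_j\|_2$ and $\mu_{d+l}=\|\bm b_l\|_2$.

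Only type I rows have a nonzero first block. By \eqref{eq.sub}, the first block of $\partial f_{\bm v}(\bm x)$ lies in the ball with center and radius
\begin{align*}
\bm z=\sum_{j\in[d]\setminus T}\chi_j\bm\Delta_{j\pi(j)},\qquad r=\sum_{j\in[2d]:\,y_j=0}\mu_j.
\end{align*}
Let $\psi=1\wedge(r/\|\bm z\|_2)$, with $\psi=0$ if $r=0$, and $\psi=1$ if $\bm z=\bm0$ and $r>0$.

Suppose that $0<\psi<1$. A unit vector in the cone generated by the ball has a component of length at most $\psi$ orthogonal to $\bm z$. The projection of $\bm g'$ onto this cone therefore has norm at most $|\ip{\bm g'}{\bm z}|/\|\bm z\|_2+\psi\|\bm g'\|_2$. Its mean square is at most $2+2N\psi^2$. Discarding the last two blocks can only decrease distances, so
\begin{align}\label{eq.psi}
\delta(\bm x,\bm v)\ge N-2-2N\psi.
\end{align}
This also holds for $\psi=0$, when the cone lies in a line, and trivially for $\psi=1$.

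Put $\nu=(\theta^2d)^{1/4}$. By \eqref{eq.psi}, it remains to prove $\E\psi\le C\nu$, and we may assume $\nu\le1$. Since $\theta\ge1/d$, we have
\begin{align}\label{eq.nu}
\theta\le\theta\nu^{-2}=d^{-1/2}\le\nu^2.
\end{align}

\emph{Step 4: The radius is small.} Each $y_j$, $j\in[2d]$, vanishes with probability $\theta$. If at most $\nu^{-2}$ of the $\mu_j$ are nonzero, then $\E\psi\le\PP\{r>0\}\le\nu^2$ by \eqref{eq.nu}, and we are done. Otherwise, by continuity, we can rescale $\bm v$ so that
\begin{align}\label{eq.norm}
\sum_{j=1}^{2d}(\mu_j\wedge1)^2=\nu^{-2}.
\end{align}
Rescaling changes neither $\delta$ nor $\psi$. Let $r'=\sum_{j:\,y_j=0}(\mu_j\wedge1)$. At most $\nu^{-2}$ of the $\mu_j$ exceed one. Hence \eqref{eq.nu} and the Cauchy--Schwarz inequality give
\begin{align}\label{eq.rad}
\PP\{r\ne r'\}\le\nu^2,\qquad\E r'\le\theta\sqrt{2d}\,\nu^{-1}=\sqrt2\,\nu.
\end{align}

\emph{Step 5: The summands of the center are large.} Put $F_{jl}=\|\bm\Delta_{jl}\|_2\wedge1$ and $W=d^{-1}\sum_{j,l}F_{jl}^2$. Call a vector \emph{light} if it has at most $\kappa^2N/16$ nonzero entries. By the bound on $\|\bm v\|_0$, at least $d/2$ of the $\bm a_j$ and at least $d/2$ of the $\bm b_l$ are light. If $\bm a_{j'}$ and $\bm b_l$ are light and $j\in[d]$ is arbitrary, the triangle inequality and \eqref{eq.k2} give
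\begin{align*}
\mu_j\wedge1\le F_{jl}+(\mu_{d+l}\wedge1)\le F_{jl}+\frac4\kappa F_{j'l}.
\end{align*}
Square this, average over all such pairs $(j',l)$, and sum over $j\in[d]$. The result is
\begin{align*}
\sum_{j=1}^d(\mu_j\wedge1)^2\le(4+128\kappa^{-2})W.
\end{align*}
The same bound holds for the other $d$ groups, with the two bases exchanged. By \eqref{eq.norm},
\begin{align}\label{eq.W}
W\ge\frac{\kappa^2}{264\,\nu^2}.
\end{align}

The variable $X=\sum_{j=1}^dF_{j\pi(j)}^2$ has mean $W$. Since $F_{jl}\le1$, expanding the square gives $\E X^2\le W+\frac d{d-1}W^2$. As $W\le d$, it follows that $\operatorname{Var}X\le3W$, so $\PP\{X<W/2\}\le12/W$. The part of $X$ indexed by $T$ has mean $\theta W$, so it exceeds $W/4$ with probability at most $4\theta$. Therefore $V:=\sum_{j\in[d]\setminus T}F_{j\pi(j)}^2$ satisfies
\begin{align}\label{eq.V}
\PP\{V<W/4\}\le12/W+4\theta.
\end{align}

\emph{Step 6: The center is rarely small.} Let $Z$ be standard normal and $s>0$. Since the density of $sZ$ is unimodal, the density of $sZ$ modulo $\pi$ is at most $1/\pi+1/(s\sqrt{2\pi})\le1/(s\wedge1)$. Also $\cos u\le e^{-u^2/2}$ for $|u|\le\pi/2$. Hence
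\begin{align}\label{eq.cos}
\E|\cos(sZ)|^q\le\frac1{s\wedge1}\sqrt{\frac{2\pi}q}\qquad(q\ge1).
\end{align}
Condition on the permutation and on $T$, and suppose that $V>0$. In the products below, $j$ runs over the indices in $[d]\setminus T$ with $F_{j\pi(j)}>0$. The exponents $q_j=V/F_{j\pi(j)}^2$ satisfy $\sum_j1/q_j=1$. H\"older's inequality and \eqref{eq.cos} give
\begin{align*}
\E_{\bm\chi}\,e^{-\|\bm z\|_2^2/2}=\E_{\bm g'}\prod_j\cos\ip{\bm g'}{\bm\Delta_{j\pi(j)}}\le\prod_j\Big(\E|\cos\ip{\bm g'}{\bm\Delta_{j\pi(j)}}|^{q_j}\Big)^{1/q_j}\le\sqrt{\frac{2\pi}V}.
\end{align*}
The conditional probability that $\|\bm z\|_2\le1$ is thus at most $\sqrt{2\pi e/V}\le5/\sqrt V$. Together with \eqref{eq.nu}, \eqref{eq.W} and \eqref{eq.V}, this yields
\begin{align*}
\PP\{\|\bm z\|_2\le1\}\le12/W+4\theta+10/\sqrt W\le C\nu.
\end{align*}
Finally, by \eqref{eq.rad},
\begin{align*}
\E\psi\le\PP\{r\ne r'\}+\PP\{\|\bm z\|_2\le1\}+\E r'\le C'\nu.
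\end{align*}
Taking expectations in \eqref{eq.psi} proves \eqref{eq.exlow}.\hfill$\square$

\subsection{Proof of Theorem \ref{thm.lower}}\label{app.lower}
Fix a small absolute constant $c_1\le1/8$, and then take $c\le\min\{c_1^2/4,\ \kappa^2c_1/128\}$. Set
\begin{align*}
d=\Big\lfloor\frac{c_1\epsilon^4m}k\Big\rfloor,\qquad\theta_0=\frac9\kappa\sqrt{\frac km},\qquad\ell=\lceil\theta_0d\rceil,\qquad N=n-k-2d+1.
\end{align*}
The assumption $k\le c\epsilon^8m$ gives $\theta_0\le1/2$ and
\begin{align*}
d\ge\frac{c_1\epsilon^4m}{2k}\ge\sqrt{\frac mk}\ge2.
\end{align*}
Thus $\theta_0d\ge1$, and $\theta=\ell/d$ lies in $[\theta_0,2\theta_0]$. In particular $1\le\ell\le d$. Moreover,
\begin{align*}
n-(N-2)\le2k+2d\le2(c+c_1)\epsilon n,
\end{align*}
so $N\ge n/2+2$. Proposition \ref{prop.ex} therefore applies.

By \eqref{eq.exup}, every signal has $k(\bm x,\bm1)\ge k$ and $\delta(\bm x,\bm1)\le4c_1m+34m/81\le m$. This is the first claim.

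For the second claim, note that $\kappa^2Nd/32\ge\kappa^2c_1\epsilon^4nm/(128k)\ge c\epsilon^4nm/k$ and $\theta^2d\le324\kappa^{-2}c_1\epsilon^4$. By \eqref{eq.exlow}, every $\bm v$ with $\|\bm v\|_0\le c\epsilon^4nm/k$ satisfies
\begin{align*}
\db(\bm v)\ge n-\big(2c+2c_1+Cc_1^{1/4}\big)\epsilon n.
\end{align*}
This is at least $(1-\epsilon)n$ when $c_1$ is small enough.\hfill$\square$

\end{document}
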